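\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\uA}{\underline{A}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Non-backtracking spectrum of random graphs:\\
a short proof by an approximate resolvent}
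\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Stochastic Block Model with constant mean degree $\alpha$, the
non-backtracking matrix $B$ has one eigenvalue near each eigenvalue of the
mean progeny matrix whose modulus exceeds $\sqrt\alpha$, and its other
eigenvalues have modulus at most $\sqrt\alpha+o(1)$. This theorem is due to
Bordenave, Lelarge and Massouli\'e, who also described the leading
eigenvectors. We give a short self-contained proof of the whole statement.
It consists in writing down an approximate inverse of $z-B$ from centered
non-backtracking walks that visit at most one cycle. All errors are
controlled by one counting estimate for a bounded number of walks. No
tangle-free event, trace of growing order, branching process or Bauer--Fike
argument is needed.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph, and let $\vec E$ be the set of
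ordered pairs $e=(e_1,e_2)$ with $\{e_1,e_2\}\in E$. Hashimoto's
\emph{non-backtracking matrix} \cite{Hashimoto} acts on $\dC^{\vec E}$ and
has entries
$$
B_{ef}=\IND(f_1=e_2,\ f_2\neq e_1).
$$
We take for $G$ a sparse Stochastic Block Model. Each of the $n$ vertices
has one of $r$ types, and two vertices of types $i$ and $j$ are joined with
probability $W_{ij}/n$, independently over pairs.

Suppose that all types have the same asymptotic mean degree $\alpha>1$, and
let $\mu_1,\dots,\mu_r$ be the eigenvalues of the $r\times r$ matrix which
records the mean number of neighbors of each type. Informally, the theorem
of Bordenave, Lelarge and Massouli\'e \cite[Theorem~4]{BLM} says that the
eigenvalues of $B$ outside the disc of radius $\sqrt\alpha+o(1)$ converge to
the $\mu_k$ with $|\mu_k|>\sqrt\alpha$, and that their eigenvectors are
close to explicit local functions of the graph. The purpose of this paper is
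to give a short proof of this theorem.

\subsection*{Community detection}

The condition $|\mu_2|>\sqrt\alpha$ was put forward by Decelle et al.\
\cite{Decelle} as the threshold for efficient detection of the types. For
two symmetric communities, Massouli\'e \cite{Massoulie} and Mossel, Neeman
and Sly \cite{MNS} proved that it is sufficient. Krzakala et al.\
\cite{Krzakala} predicted that the eigenvectors of $B$ reach the same
threshold, and the theorem above was the main step in confirming this. It
remains an input to current work, for instance on the Bethe Hessian
\cite{DM}. McKenzie \cite{McKenzie} recently showed that the radius
$\sqrt\alpha$ cannot be lowered.

\subsection*{Earlier proofs}

The proof in \cite{BLM} studies $B^\ell$ for $\ell$ a small multiple of
$\log n$, and has four parts. On the event that $G$ is tangle-free, a notion
going back to Friedman \cite{Friedman}, $B^\ell$ is expanded into products
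of centered and uncentered matrices. Several families of such matrices are
bounded by traces whose order grows with $n$. Candidate eigenvectors are
analyzed by coupling with a multi-type branching process and by
concentration of local functionals. Finally a Bauer--Fike argument, applied
to two coprime values of $\ell$, leads from $B^\ell$ back to $B$. This
scheme has been refined and widely extended \cite{Bordenave,GLM,BCN,SM,FSZ}.
To our knowledge, all existing proofs of the full theorem follow it.

Shorter arguments exist for neighboring statements. The characteristic
polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} was
applied by Coste \cite{Coste} to the eigenvalues of \emph{directed}
Erd\H{o}s--R\'enyi graphs. For non-backtracking matrices, Mohanty and
Rajaraman \cite{MR} use Jensen's formula to bound the spectral radius up to
a constant factor. The polynomial method of Chen, Garza-Vargas, Tropp and
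van Handel \cite{CGTV} gives a short proof of Friedman's theorem, and has
been applied to block models with exactly prescribed degrees \cite{DRBM}.

\subsection*{An approximate resolvent}

We work with $(z-B)^{-1}$ instead of $B^\ell$. The entries of $B^t$ are sums
over non-backtracking walks. Let $T_t$ be obtained by keeping only the walks
that visit at most one cycle, and by centering the edge indicators of their
inner steps. Multiplying $T_t$ by $B$ adds a step at the front of each walk.
The result is $T_{t+1}$, plus a term of rank at most $r$ due to the
centering, plus a remainder. The main part of the remainder comes from walks
whose new step closes a second cycle. Such a walk has more edges than
vertices, so a second moment computation shows that the remainder is small,
even in Frobenius norm.

We do not iterate this relation, since that would produce long uncentered
walks. We multiply it by $z^{-t-1}$ and sum over $t$. For $|z|>\sqrt\alpha$
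this yields an explicit rational matrix $F(z)$, whose only poles in this
region are the $\mu_k$, such that $(z-B)F(z)$ is close to the identity. The
statements on eigenvalues and eigenvectors then follow from Cauchy's formula.

Several ingredients are borrowed. The matrices $T_t$ are close relatives of
the centered matrices $\Delta^{(t)}$ of \cite{Massoulie,BLM}, and the
relation above corresponds to one step of the telescopic expansion used
there. Low moments of sums over long centered walks appear in \cite{MNS} and
in Hopkins and Steurer \cite{HS}. Our encoding of walks is a simple case of
that of F\"uredi and Koml\'os \cite{FK}, as adapted in \cite{Massoulie,BLM}.
Approximate inverses are a classical tool, which Hide and Magee \cite{HM}
used for spectral gaps of random surfaces, and the way we correct for
self-intersections recalls the lace expansion \cite{BS}. What we believe to
be new is that these walk sums invert $z-B$ up to an error of small operator
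norm, and that this fact yields the whole theorem.

\subsection*{Organization}

Section~\ref{sec:prelim} introduces the walks that we use.
Section~\ref{sec:main} states the results, and Section~\ref{sec:algebra}
recalls two facts about projectors. In Section~\ref{sec:proof} we state two
propositions on the matrices $T_t$ and their companion vectors, and deduce
the theorem from them. The counting estimate is proved in
Section~\ref{sec:count}, and the two propositions are derived from it in
Section~\ref{sec:props}.

\section{Preliminaries on non-backtracking walks}\label{sec:prelim}

\subsection{Reversal symmetry}

We write $X^\top$ for the transpose of $X$, without complex conjugation. For
$e\in\vec E$ and $u\in\dC^{\vec E}$, set $e^{-1}=(e_2,e_1)$ and
$\check u(e)=u(e^{-1})$. The map $u\mapsto\check u$ preserves scalar
products. Since $B_{fe}=B_{e^{-1}f^{-1}}$, for every integer $\ell\ge0$,
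\begin{equation}\label{eq:sym}
\psi=B^\ell u\quad\Longrightarrow\quad \check\psi=(B^\top)^\ell\check u .
\end{equation}

\subsection{Tame walks}

A \emph{walk} of length $t\ge0$ is a sequence
$\omega=(\omega_0,\dots,\omega_t)$ in $V$ whose consecutive terms are
distinct. Thus walks live in the complete graph on $V$, not in $G$. The
\emph{steps} of $\omega$ are the pairs $(\omega_{i-1},\omega_i)$, and
$\omega$ is \emph{non-backtracking} if $\omega_{i+1}\ne\omega_{i-1}$ for
$0<i<t$. We denote by $H(\omega)$ the simple graph formed by the vertices and
edges that $\omega$ visits. A non-backtracking walk inside a forest is the
unique self-avoiding path between its endpoints.

The \emph{excess} of a graph is $\ex(H)=|E(H)|-|V(H)|$. If $H$ is connected,
then $\ex(H)+1$ is the dimension of its cycle space. So among connected
graphs the excess is monotone under inclusion and at least $-1$, with
equality exactly for trees.

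We call $\omega$ \emph{tame} if it is non-backtracking and
$\ex(H(\omega))\le0$, that is, if $H(\omega)$ has at most one cycle. Let
$\cW_t$ be the set of tame walks of length $t$. Subwalks and reversals of
tame walks are tame.

\begin{lemma}\label{le:unwind}
For each $t$ there is an injective map $\omega\mapsto\hat\omega$ from $\cW_t$
to the set of non-backtracking walks, such that $H(\hat\omega)=H(\omega)$
and $\hat\omega$ crosses each edge at most twice.
\end{lemma}

\begin{proof}
If $H(\omega)$ is a tree, take $\hat\omega=\omega$. Otherwise $H(\omega)$ is
a cycle $C$ with trees attached. A step away from $C$ can only be followed
by steps away from $C$. Hence $\omega$ consists of a path towards $C$, then
$j\ge|C|$ steps around $C$ in one direction, then a path away from $C$.
Either path may be empty. Remove full turns until $|C|\le j<2|C|$. The number
of turns removed is determined by $\hat\omega$ and $t$.
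\end{proof}

\section{Main results}\label{sec:main}

Eigenvalues are counted with algebraic multiplicity. Norms of vectors are
Euclidean and norms of matrices are operator norms. An event holds
\emph{with high probability} (w.h.p.) if its probability tends to $1$ as
$n\to\infty$.

\subsection{Erd\H{o}s--R\'enyi graphs}

Let $\chi\in\dR^{\vec E}$ be the all-ones vector.

\begin{theorem}\label{th:ER}
Fix $\alpha>1$ and $\veps>0$, and let $\ell\sim\kappa\log_\alpha n$ be
integers with $0<\kappa<1/2$. For the Erd\H{o}s--R\'enyi graph with $n$
vertices and edge probability $\alpha/n$, w.h.p.\ the two eigenvalues of $B$
of largest modulus satisfy
$$
|\lambda_1-\alpha|\le n^{-1/2+\veps},\qquad |\lambda_2|\le\sqrt\alpha+\veps,
$$
and $\lambda_1$ has a unit eigenvector within distance $\veps$ of
$B^\ell(B^\top)^\ell\chi/\|B^\ell(B^\top)^\ell\chi\|$.
\end{theorem}

This is the case $r=1$, $\gamma=1$ of Theorem~\ref{th:main} below.

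\subsection{Stochastic Block Model}

Fix an integer $r\ge1$, a probability vector $\pi$ on $[r]=\{1,\dots,r\}$ and
a symmetric $r\times r$ matrix $W$ with non-negative entries. Let $V=[n]$,
and let $\sigma=\sigma_n:[n]\to[r]$ assign types to the vertices. Each pair
$\{x,y\}$ is an edge of $G$ with probability
$(W_{\sigma(x)\sigma(y)}/n)\wedge1$, independently of the others. The mean
progeny matrix is $M=\Pi W$, where $\Pi=\diag(\pi)$.

Our hypotheses are those of \cite{BLM}. Some power of $M$ has positive
entries, and for some $\alpha>1$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:hyp}
\sum_{i=1}^r\pi(i)W_{ij}=\alpha,\qquad
\frac{|\sigma^{-1}(j)|}{n}=\pi(j)+O(n^{-\gamma})\qquad\text{for all }j\in[r].
\end{equation}
In particular all $\pi(i)$ are positive. By diagonalizing the symmetric
matrix $\Pi^{1/2}W\Pi^{1/2}$, we see that $M$ has real eigenvalues $\mu_k$
and real left eigenvectors $\phi_k$ with
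\begin{equation}\label{eq:phi}
W=\sum_{k=1}^r\mu_k\phi_k\phi_k^\top,\qquad
\sum_{i=1}^r\pi(i)\phi_j(i)\phi_k(i)=\IND_{j=k}.
\end{equation}
As $M^\top/\alpha$ is stochastic, we may assume
$\alpha=\mu_1\ge|\mu_2|\ge\dots\ge|\mu_r|$. Let $r_0$ be the number of
indices $k$ with $\mu_k^2>\alpha$. Set
$$
\chi_k(e)=\phi_k(\sigma(e_2))\quad(e\in\vec E),\qquad
\beta=\gamma\wedge\tfrac12 .
$$

\begin{theorem}\label{th:main}
Under these hypotheses, fix $\veps>0$ and let $\ell\sim\kappa\log_\alpha n$
be integers with $0<\kappa<\beta$. With high probability, the eigenvalues
$\lambda_1,\lambda_2,\dots$ of $B$ can be numbered so that the following
statements hold.
\begin{enumerate}[(i)]
\item $|\lambda_k-\mu_k|\le n^{-\beta+\veps}$ for $k\le r_0$, and
$|\lambda_k|\le\sqrt\alpha+\veps$ for $k>r_0$.
\item If $k\le r_0$ and $\mu_k$ is a simple eigenvalue of $M$, then
$\lambda_k$ is real and simple, and it has a real unit eigenvector $\xi_k$
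with
$$
\left\|\xi_k-\frac{B^\ell(B^\top)^\ell\check\chi_k}
{\|B^\ell(B^\top)^\ell\check\chi_k\|}\right\|\le\veps .
$$
\item If $j\ne k$ are two indices as in (ii), then
$|\langle\xi_j,\xi_k\rangle|\le n^{-\beta+\veps}$.
\end{enumerate}
\end{theorem}

The numbering can be taken by non-increasing modulus, except for the order
within a group of outliers whose limits have the same modulus.
Theorem~\ref{th:main} contains \cite[Theorem~4]{BLM}, which is stated with
errors $o(1)$ and for the smaller range $0<\kappa<\gamma/6$. We do not
revisit the procedure of \cite[Theorem~5]{BLM} for turning an eigenvector
into labels.

\subsection{Notation}

Throughout, $n$ is large and
$$
L=\lceil(\log n)^2\rceil,\qquad \eta=n^{-\beta},\qquad
w=\max_{i,j}W_{ij}>1 .
$$
For a vertex $x$ we abbreviate $\phi_k(\sigma(x))$ to $\phi_k(x)$. For all
vertices $x,y$, equal or not, let $p_{xy}=W_{\sigma(x)\sigma(y)}/n\le w/n$.
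By \eqref{eq:hyp} and \eqref{eq:phi},
\begin{equation}\label{eq:p}
p_{xy}=\frac1n\sum_{k=1}^r\mu_k\phi_k(x)\phi_k(y),\quad
\sum_yp_{xy}=\alpha+O(\eta),\quad
\frac1n\sum_x\phi_j(x)\phi_k(x)=\IND_{j=k}+O(\eta).
\end{equation}
Let $A$ be the adjacency matrix of $G$, and put $\uA_{xy}=A_{xy}-p_{xy}$ for
$x\ne y$. We also write $A_e=A_{e_1e_2}$.

We use a weak form of the notation for stochastic domination from
\cite{EKY}. Let $X$ be a random number, vector or matrix, and let $Y>0$ be
deterministic. We write $X\prec Y$, or $X=\Op(Y)$, if for every fixed
$\delta>0$ we have $\|X\|\le n^\delta Y$ w.h.p. When $X$ and $Y$ depend on
parameters, the inequality is required to hold for all their values
simultaneously. By Markov's inequality and a union bound, $X\prec Y$ holds
whenever the parameters take $n^{o(1)}$ values and
$\dE\|X\|^2\le n^{o(1)}Y^2$ uniformly.

\section{Algebraic tools: spectral projectors}\label{sec:algebra}

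Let $\Gamma$ be a counterclockwise circle which avoids the spectrum of a
square matrix $B$. Let $P$ be the projector onto the generalized eigenspaces
of the eigenvalues inside $\Gamma$, along the other generalized eigenspaces.
The rank of $P$ is the number of eigenvalues inside $\Gamma$. Cauchy's
formula for matrices \cite[Chapter~I, \S5]{Kato} states that, for every
polynomial $q$,
\begin{equation}\label{eq:cauchy}
q(B)P=\frac1{2\pi i}\oint_\Gamma q(z)(z-B)^{-1}\,dz .
\end{equation}
The rank of a projector can be read from an approximation.

\begin{lemma}\label{le:rank}
Suppose that $P^2=P$, that the non-zero singular values of $Q$ are at least
$c>0$, and that $\|P-Q\|<1\wedge c$. Then $P$ and $Q$ have the same rank.
\end{lemma}

\begin{proof}
The bound on $\|P-Q\|$ shows that $Q$ is injective on the range of $P$, and
that $P$ is injective on $(\ker Q)^\perp$.
\end{proof}

\section{Stochastic Block Model: proof of Theorem~\ref{th:main}}
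\label{sec:proof}

\subsection{Norm bounds and one-step expansion}

For $t\ge0$, $k\in[r]$ and $e,f\in\vec E$, define
\begin{align*}
T_t(e,f)&=\sum_{\substack{\omega\in\cW_{t+1}\\
(\omega_0,\omega_1)=e,\ (\omega_t,\omega_{t+1})=f}}\
\prod_{i=2}^{t}\uA_{\omega_{i-1}\omega_i},\\
u_{k,t}(e)&=\frac1{\sqrt n}\sum_{\substack{\omega\in\cW_{t+1}\\
(\omega_0,\omega_1)=e}}\phi_k(\omega_{t+1})
\prod_{i=2}^{t+1}\uA_{\omega_{i-1}\omega_i}.
\end{align*}
Empty products equal $1$, so $T_0=I$, $T_1=B$ and $u_{k,0}=\chi_k/\sqrt n$.
We set $u_{k,-1}=0$. The next two propositions, proved in
Section~\ref{sec:props}, contain everything that we need to know about $G$.

\begin{proposition}\label{prop:norm}
For $0\le s,t\le L+1$ and $j,k\in[r]$,
\begin{align}
T_t&\prec\alpha^{t/2},\label{eq:normT}\\
\langle u_{j,s},u_{k,t}\rangle
&=\alpha^{t+1}\IND_{j=k,\,s=t}+\Op\big(\eta\,\alpha^{(s+t)/2}\big).
\label{eq:gram}
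\end{align}
In particular $u_{k,t}\prec\alpha^{t/2}$.
\end{proposition}

\begin{proposition}\label{prop:step}
For $0\le t\le L$ and $k\in[r]$,
\begin{align}
BT_t&=T_{t+1}+\sum_{j=1}^r\mu_j\,u_{j,0}\,\check u_{j,t-1}^\top
+\Op(\eta\,\alpha^{t/2}),\label{eq:stepT}\\
Bu_{k,t}&=u_{k,t+1}+\IND_{t=0}\,\mu_ku_{k,0}+\Op(\eta\,\alpha^{t/2}).
\label{eq:stepu}
\end{align}
\end{proposition}

The rest of this section deduces Theorem~\ref{th:main} from them.

\subsection{The resolvent}

Consider the disc of radius $\sqrt\alpha+\veps$ centered at $0$, and the
discs of radius $\veps$ centered at the distinct values among
$\mu_1,\dots,\mu_{r_0}$. We may assume that $\veps$ is so small that their
closures are disjoint. Let $\Omega\subset\dC$ be the complement of the union
of the open discs. On $\Omega$ we have $|z-\mu_k|\ge\veps$ for every
$k\in[r]$. Define
$$
T(z)=\sum_{t=0}^{L}z^{-t-1}T_t,\qquad
u_k(z)=\sum_{t=0}^{L-1}z^{-t}u_{k,t},
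$$
and
\begin{equation}\label{eq:F}
F(z)=T(z)+\sum_{k=1}^r\frac{\mu_k}{z^2(z-\mu_k)}\,u_k(z)\,\check u_k(z)^\top .
\end{equation}

\begin{proposition}\label{prop:res}
With high probability $B$ has no eigenvalue in $\Omega$. Moreover, for
$z\in\Omega$,
$$
(z-B)^{-1}=F(z)+\Op(\eta)\qquad\text{and}\qquad (z-B)^{-1}\prec1 .
$$
\end{proposition}

\begin{proof}
On $\Omega$ the series $\sum_t|z|^{-t}\alpha^{t/2}$ is uniformly bounded. By
Proposition~\ref{prop:norm}, $T(z)$, $u_k(z)$ and $F(z)$ are therefore
$\Op(1)$. Multiply \eqref{eq:stepT} by $z^{-t-1}$ and \eqref{eq:stepu} by
$z^{-t}$, and sum over $t$. After telescoping, the boundary terms
$z^{-L-1}T_{L+1}$ and $z^{1-L}u_{k,L}$ are $\Op(\eta)$, because
$L/\log n\to\infty$. We obtain
\begin{align}
(z-B)T(z)&=I-z^{-2}\sum_{k=1}^r\mu_k\,u_{k,0}\,\check u_k(z)^\top+\Op(\eta),
\notag\\
(z-B)u_k(z)&=(z-\mu_k)u_{k,0}+\Op(\eta).\label{eq:uz}
\end{align}
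When we apply $z-B$ to \eqref{eq:F}, the two sums over $k$ cancel, which
leaves
$$
(z-B)F(z)=I+\Op(\eta).
$$
With high probability the right-hand side is invertible for all
$z\in\Omega$, with inverse $I+\Op(\eta)$. The claims follow.
\end{proof}

\subsection{Eigenvalues}

For $k\le r_0$, let $v_k=u_k(\mu_k)\in\dR^{\vec E}$. Since $\mu_k^2>\alpha$,
we can sum \eqref{eq:gram} over $s$ and $t$ to get
\begin{equation}\label{eq:gramv}
\langle v_j,v_k\rangle=\rho_k\IND_{j=k}+\Op(\eta),\qquad
\rho_k=\frac{\alpha}{1-\alpha/\mu_k^2},\qquad j,k\le r_0 .
\end{equation}
Let $P_k$ be the spectral projector of $B$ for the circle
$|z-\mu_k|=\veps$. Inside this circle, $F$ is holomorphic except for a simple
pole at $\mu_k$. Hence \eqref{eq:cauchy} and Proposition~\ref{prop:res} give
\begin{equation}\label{eq:proj}
P_k=\frac1{\mu_k}\sum_{j:\,\mu_j=\mu_k}v_j\check v_j^\top+\Op(\eta),\qquad
(B-\mu_k)P_k\prec\eta .
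\end{equation}
Let $d$ be the multiplicity of $\mu_k$ in $M$. By \eqref{eq:gramv}, which
also holds for the vectors $\check v_j$, the main term of $P_k$ has w.h.p.\
exactly $d$ non-zero singular values, all of the form $\rho_k/|\mu_k|+o(1)$.
By Lemma~\ref{le:rank}, the circle contains exactly $d$ eigenvalues of $B$.
If $\lambda$ is one of them and $\xi$ is an eigenvector for $\lambda$, then
$(B-\mu_k)P_k\xi=(\lambda-\mu_k)\xi$. So $\lambda-\mu_k\prec\eta$.

The eigenvalues not found in this way also lie outside $\Omega$, so they
belong to the disc of radius $\sqrt\alpha+\veps$. This proves (i).

\subsection{Eigenvectors}

Let $k\le r_0$ with $\mu_k$ simple. Then $\lambda_k$ is simple. It is real,
because $B$ is real and has no other eigenvalue in the disc around $\mu_k$.
A real unit eigenvector satisfies $\xi_k=P_k\xi_k$, so by \eqref{eq:proj} it
is within $\Op(\eta)$ of the line spanned by $v_k$. Thus
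\begin{equation}\label{eq:xi}
\xi_k=\pm v_k/\|v_k\|+\Op(\eta).
\end{equation}
Together with \eqref{eq:gramv}, this proves (iii).

For (ii), we first expand $B^\ell$. Note that
$\eta\alpha^\ell=n^{\kappa-\beta+o(1)}\le1$. Apply \eqref{eq:cauchy} with
$q(z)=z^\ell$ to each circle bounding $\Omega$, and add the results. By
Proposition~\ref{prop:res}, the circle centered at $0$ contributes
$\Op((\sqrt\alpha+\veps)^\ell)$. Each other circle contributes the residue of
$z^\ell F(z)$ at its center, up to $\Op(\eta(\alpha+\veps)^\ell)$. This holds
for every small $\veps$, and $\ell=O(\log n)$, so the definition of $\prec$
lets us drop $\veps$ from the bounds. Therefore
\begin{equation}\label{eq:power}
B^\ell=\sum_{j=1}^{r_0}\mu_j^{\ell-1}v_j\check v_j^\top+\Op(\alpha^{\ell/2}).
\end{equation}

Next let $\psi=B^\ell u_{k,0}$. By \eqref{eq:uz} and
Proposition~\ref{prop:res}, on $\Omega$,
$$
(z-B)^{-1}u_{k,0}=\frac{u_k(z)}{z-\mu_k}+\Op(\eta).
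$$
Multiply by $z^\ell$ and integrate over the circle $|z|=\alpha+\veps$, which
lies in $\Omega$ and w.h.p.\ surrounds the spectrum. On this circle
$\frac1{2\pi i}\oint z^{\ell-t}(z-\mu_k)^{-1}dz$ equals $\mu_k^{\ell-t}$ if
$t\le\ell$, and $0$ otherwise. Dropping $\veps$ as before, we find
$$
\psi=\sum_{t=0}^{\ell}\mu_k^{\ell-t}u_{k,t}+\Op(\eta\alpha^\ell).
$$
Then \eqref{eq:gram} gives $\psi\prec|\mu_k|^\ell$ and, for $j\le r_0$,
$$
\langle v_j,\psi\rangle=c_\ell\,\mu_k^\ell\,\IND_{j=k}+\Op(\eta\alpha^\ell),
\qquad c_\ell=\alpha\sum_{t=0}^\ell(\alpha/\mu_k^2)^t\ge\alpha .
$$
By \eqref{eq:sym}, $B^\ell(B^\top)^\ell\check\chi_k=\sqrt n\,B^\ell\check\psi$.
From \eqref{eq:power} and the inequalities $|\mu_j|\le\alpha<\mu_k^2$,
\begin{align*}
B^\ell\check\psi
&=\sum_{j=1}^{r_0}\mu_j^{\ell-1}\langle v_j,\psi\rangle v_j
+\Op\big(\alpha^{\ell/2}|\mu_k|^\ell\big)\\
&=\mu_k^{2\ell-1}\Big(c_\ell\,v_k
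+\Op\big(\eta\alpha^\ell+(\sqrt\alpha/|\mu_k|)^\ell\big)\Big).
\end{align*}
Since $0<\kappa<\beta$, both terms in the last error are bounded by a
negative power of $n$. Comparing with \eqref{eq:xi} and choosing the sign of
$\xi_k$, we obtain (ii). This proves Theorem~\ref{th:main}. \qed

\begin{remark}
By \eqref{eq:gram}, $\langle v_k,u_{k,0}\rangle$ and $\|u_{k,0}\|^2$ both
equal $\alpha+\Op(\eta)$. With \eqref{eq:gramv} and \eqref{eq:xi}, this
measures the correlation of $\xi_k$ with the types:
$$
|\langle\xi_k,\chi_k\rangle|/\|\chi_k\|=\sqrt{1-\alpha/\mu_k^2}+\Op(\eta).
$$
Overlap formulas of this kind were obtained in \cite{SM,FSZ}.
\end{remark}

\section{Path count combinatorics}\label{sec:count}

For a tuple of walks $\bom=(\omega^1,\dots,\omega^m)$, let $H(\bom)$ be the
union of the graphs $H(\omega^i)$. The excess of $\bom$ is that of $H(\bom)$.
A \emph{monomial along} $\bom$ is a product with one factor for each step
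$(x,y)$ of each walk. This factor is $\uA_{xy}$, except that on the first and
last steps of a walk it may be $A_{xy}$ instead.

\begin{proposition}\label{prop:count}
Fix $m\ge1$ and $b\in\{-1,0,1\}$. There is a constant $C$ such that the
following holds for large $n$. Let $0\le t_1,\dots,t_m\le L+2$ and
$\tau=t_1+\dots+t_m$. Let $\cS\subset\cW_{t_1}\times\dots\times\cW_{t_m}$ be
a deterministic set of tuples of excess at least $b$, and for each
$\bom\in\cS$ let $X_{\bom}$ be a monomial along $\bom$. Then
$$
\sum_{\bom\in\cS}|\dE X_{\bom}|\le(\log n)^C\,n^{-b}\,\alpha^{\tau/2}.
$$
The same bound holds for $\sum_{\bom\in\cS}|\Cov(X'_{\bom},X''_{\bom})|$,
where $X'_{\bom}$ is a monomial along some of the $m$ walks and $X''_{\bom}$
is a monomial along the others.
\end{proposition}

\begin{proof}
\emph{Step 1: expectations.} Let $p(\bom)$ be the product of $p_{xy}$ over
the edges of $H(\bom)$. If $i+j\ge1$, then
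$|\dE A_{xy}^i\uA_{xy}^j|\le p_{xy}$. By independence,
$|\dE X_{\bom}|\le p(\bom)$. As $\dE\uA_{xy}=0$, the expectation vanishes
unless every edge crossed only once by the whole tuple is the first or last
step of a walk. In that case at most $2m$ edges are crossed only once, so
\begin{equation}\label{eq:edges}
|E(H(\bom))|\le\tau/2+m .
\end{equation}
Applying this to the two sub-tuples shows that $|\dE X'_{\bom}\,\dE X''_{\bom}|$
is also at most $p(\bom)$, and vanishes unless \eqref{eq:edges} holds. By
Lemma~\ref{le:unwind}, it is thus enough to bound the sum of $p(\bom)$ over
all $m$-tuples of non-backtracking walks which have excess at least $b$,
satisfy \eqref{eq:edges}, and in which each walk crosses each edge at most
twice. Such a tuple visits fewer than $N=m(L+4)$ vertices.

\emph{Step 2: shapes.} Read the walks one after the other. Call a step
\emph{fresh} if it arrives at a vertex not visited before. The edges of the
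fresh steps form a spanning forest of $H(\bom)$ with $c\le m$ trees, each
rooted at the start of a walk. If $g$ edges of $H(\bom)$ lie outside the
forest, then the excess is $g-c$. The \emph{shape} of $\bom$ is the tuple
obtained by renaming the vertices $1,2,\dots$ in order of first visit. We
claim that there are at most $N^{3m(2g+1)}$ shapes with a given $g$.

Delete from each walk its steps outside the forest. This cuts the walk into
at most $2g+1$ pieces, possibly of length zero. The first crossing of a
forest edge is always a fresh step. So just after a fresh step, the only
previously crossed edge at the current vertex leads back, and the next step
of the piece, if there is one, is fresh as well. Hence a piece goes from a
vertex $x$ to a vertex $y$ along the unique path in the forest built so far,
and then makes some number $j\ge0$ of fresh steps. Given what precedes it,
the piece is determined by $(x,y,j)\in\{0,\dots,N-1\}^3$. Consecutive pieces
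of a walk are joined by a single step. The shape is therefore determined by
$m$ lists of $2g+1$ triples, where short lists are padded with $(0,0,0)$.
This proves the claim.

\emph{Step 3: labels.} Fix a shape and sum $p(\bom)$ over the tuples with
this shape. Bound $p_{xy}$ by $w/n$ on the $g$ edges outside the forest. Then
sum over the labels of the vertices, from the leaves to the roots. Each root
gives a factor $n$. By \eqref{eq:p}, each other vertex gives at most
$\alpha+O(\eta)$, and by \eqref{eq:edges} there are at most $\tau/2+m$ such
vertices. As $L\eta\to0$, the total is $O(w^gn^{c-g}\alpha^{\tau/2})$.

Put $K=wN^{6m}$, which is bounded by a power of $\log n$. Summing over
shapes, and writing $a=g-c$ for the excess, we arrive at
$$
O(\alpha^{\tau/2})\sum_{c=1}^m\sum_{a\ge b}K^{a+c+1}n^{-a}
=O\big(K^{b+m+1}n^{-b}\alpha^{\tau/2}\big),
$$
since $K/n\le1/2$ for large $n$.
\end{proof}

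\section{Proof of Propositions~\ref{prop:norm} and~\ref{prop:step}}
\label{sec:props}

In each computation below, a sum over $e\in\vec E$ is written as a sum over
all ordered pairs of distinct vertices, with a factor $A_e$. As $A_e^2=A_e$,
this factor may be repeated for each walk that starts or ends with $e$. The
expanded sums then consist of monomials with deterministic coefficients, and
it remains to find the excess of the tuples. Recall that the $\phi_k$ are
bounded.

\subsection{Bound \eqref{eq:normT} on $\|T_t\|$}

We may assume $t\ge1$. Fix $\delta>0$ and an integer $q>1/\delta$. Then
$\tr(T_tT_t^\top)^q$ is a sum of monomials along $2q$-tuples of walks in
$\cW_{t+1}$. Consecutive walks share their first or last step, so their
union is connected. Proposition~\ref{prop:count} with $b=-1$ gives
$$
\dE\|T_t\|^{2q}\le\dE\tr(T_tT_t^\top)^q\le n^{1+o(1)}\alpha^{qt}.
$$
Hence $\dP(\|T_t\|>n^\delta\alpha^{t/2})\le n^{-1+o(1)}$, and a union bound
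over $t$ proves \eqref{eq:normT}.

\subsection{Estimate \eqref{eq:gram} on scalar products}

We have
$$
Z:=n\langle u_{j,s},u_{k,t}\rangle
=\sum_{(\omega,\omega')}\phi_j(\omega_{s+1})\phi_k(\omega'_{t+1})\,
A_{\omega_0\omega_1}^2\prod_{i=2}^{s+1}\uA_{\omega_{i-1}\omega_i}
\prod_{i=2}^{t+1}\uA_{\omega'_{i-1}\omega'_i},
$$
where $\omega\in\cW_{s+1}$ and $\omega'\in\cW_{t+1}$ have the same first
step. Two terms of this sum are independent unless their graphs share an
edge, and then the union of the four walks is connected. The covariance form
of Proposition~\ref{prop:count}, with $b=-1$, gives
$\Var Z\le n^{1+o(1)}\alpha^{s+t}$. Thus
$(Z-\dE Z)/n\prec\eta\,\alpha^{(s+t)/2}$.

By Proposition~\ref{prop:count} with $b=0$, the pairs whose union contains a
cycle contribute at most $n^{o(1)}\alpha^{(s+t)/2}$ to $\dE Z$ in absolute
value. If the union is a tree, both walks are self-avoiding. The expectation
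then vanishes unless they have the same edges, which forces $s=t$ and
$\omega=\omega'$. These pairs contribute
$$
\IND_{s=t}\sum_{\omega\text{ self-avoiding}}
\phi_j(\omega_{t+1})\phi_k(\omega_{t+1})\,p_{\omega_0\omega_1}
\prod_{i=2}^{t+1}p_{\omega_{i-1}\omega_i}(1-p_{\omega_{i-1}\omega_i}).
$$
Fix $\omega_{t+1}$ and sum over $\omega_0,\dots,\omega_t$ in this order, each
vertex being distinct from the later ones. By \eqref{eq:p}, each sum gives a
factor $\alpha+O(\eta+L/n)=\alpha+O(\eta)$, uniformly in the later vertices.
Their product is $\alpha^{t+1}(1+O(L\eta))$. Summing over $\omega_{t+1}$ with
\eqref{eq:p}, we get $n\alpha^{t+1}\IND_{s=t}(\IND_{j=k}+O(L\eta))$. This
proves \eqref{eq:gram}, and with it Proposition~\ref{prop:norm}. \qed

\subsection{Adding one step}

Fix $0\le t\le L$. For an ordered pair $e$ of distinct vertices and
$\omega\in\cW_t$, let $e\omega=(e_1,e_2,\omega_0,\dots,\omega_t)$ and
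$e_2\omega=(e_2,\omega_0,\dots,\omega_t)$. Write $e\to\omega$ if $e\omega$ is
a non-backtracking walk and $e_2\omega$ is tame. This holds whenever
$e\omega$ is tame, and in particular whenever $\omega$ avoids $e_1$ and
$e_2$. For any function $h$ on $\cW_t$, the splitting $A=\uA+p$ gives the
identity
\begin{equation}\label{eq:split}
\sum_{\omega:\,e\to\omega}A_{e_2\omega_0}h(\omega)
=\sum_{\omega:\,e\omega\text{ tame}}\uA_{e_2\omega_0}h(\omega)
+\sum_{\omega\in\cW_t}p_{e_2\omega_0}h(\omega)+R_h(e)-S_h(e),
\end{equation}
where
$$
R_h(e)=\sum_{\substack{\omega:\,e\to\omega\\ e\omega\text{ not tame}}}
\uA_{e_2\omega_0}h(\omega),\qquad
S_h(e)=\sum_{\omega:\,e\not\to\omega}p_{e_2\omega_0}h(\omega).
$$
In $R_h(e)$, the graph $H(e\omega)$ has excess at least $1$. In $S_h(e)$, the
walk $\omega$ visits $e_1$ or $e_2$. Finally, by \eqref{eq:p}, for
$e\in\vec E$,
\begin{equation}\label{eq:lowrank}
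\sum_{\omega\in\cW_t}p_{e_2\omega_0}h(\omega)
=\sum_{j=1}^r\mu_j\,u_{j,0}(e)\,\theta_j(h),\qquad
\theta_j(h)=\frac1{\sqrt n}\sum_{\omega\in\cW_t}\phi_j(\omega_0)h(\omega).
\end{equation}

\subsection{Expansion \eqref{eq:stepT} of $BT_t$}

For $t=0$ the expansion is exact. For $t\ge1$ and $f\in\vec E$, take
$$
h_f(\omega)=\IND\big((\omega_{t-1},\omega_t)=f\big)
\prod_{i=1}^{t-1}\uA_{\omega_{i-1}\omega_i}.
$$
For $e\in\vec E$, the left-hand side of \eqref{eq:split} is then
$(BT_t)(e,f)$, and the first sum on the right is $T_{t+1}(e,f)$. Reversing
$\omega$ shows that $\theta_j(h_f)=u_{j,t-1}(f^{-1})$, so \eqref{eq:lowrank}
is the low-rank term of \eqref{eq:stepT}. We bound the two remainders in
Frobenius norm, which dominates the operator norm.

The sum $\sum_{e,f\in\vec E}R_{h_f}(e)^2$ expands into monomials along
triples $(e,e_2\omega,e_2\omega')$ of tame walks of lengths $1,t+1,t+1$. The
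union is connected and contains $H(e\omega)$, so its excess is at least $1$.
The sum $\sum_{e,f\in\vec E}S_{h_f}(e)^2$ expands into monomials along
triples $(e,\omega,\omega')$ of tame walks of lengths $1,t,t$, with
coefficients $O(n^{-2})$. Both $\omega$ and $\omega'$ meet $e$, so the union
is connected. In both cases the triple determines $e$ and $f$.
Proposition~\ref{prop:count}, with $b=1$ and $b=-1$ respectively, gives
\begin{equation}\label{eq:rem}
\dE\sum_{e,f\in\vec E}R_{h_f}(e)^2\le n^{-1+o(1)}\alpha^t,\qquad
\dE\sum_{e,f\in\vec E}S_{h_f}(e)^2\le n^{-2}\,n^{1+o(1)}\alpha^t .
\end{equation}
As $n^{-1/2}\le\eta$, this proves \eqref{eq:stepT}.

\subsection{Expansion \eqref{eq:stepu} of $Bu_{k,t}$}

Now let $t\ge0$ and take
$$
h(\omega)=\frac1{\sqrt n}\,\phi_k(\omega_t)
\prod_{i=1}^t\uA_{\omega_{i-1}\omega_i}.
$$
Then \eqref{eq:split} and \eqref{eq:lowrank} read
$$
Bu_{k,t}=u_{k,t+1}+\sum_{j=1}^r\mu_j\theta_j(h)\,u_{j,0}+R_h-S_h .
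$$
The squared norms of $R_h$ and $S_h$ expand along triples of the same two
kinds as above, now with no condition on the last steps and with an extra
coefficient $O(1/n)$. The excess bounds are unchanged. So, as in
\eqref{eq:rem}, both vectors are $\Op(\eta\,\alpha^{t/2})$.

If $t=0$, then $\theta_j(h)=\IND_{j=k}+O(\eta)$ by \eqref{eq:p}. If $t\ge1$,
then $\theta_j(h)^2$ is a sum of monomials along pairs of walks in $\cW_t$,
with coefficients $O(n^{-2})$ and with all factors centered. A pair of excess
less than $-1$ consists of two disjoint self-avoiding paths, and its monomial
has mean zero. Proposition~\ref{prop:count} with $b=-1$ therefore gives
$\dE\,\theta_j(h)^2\le n^{-1+o(1)}\alpha^t$, whence
$\theta_j(h)\prec\eta\,\alpha^{t/2}$. Since $u_{j,0}\prec1$, this proves
\eqref{eq:stepu}, and with it Proposition~\ref{prop:step}. \qed

\begin{thebibliography}{99}

\bibitem{Bordenave}
C.~Bordenave.
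A new proof of Friedman's second eigenvalue theorem and its extension to
random lifts.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 53, 2020. arXiv:1502.04482.

\bibitem{BCG}
C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada.
Convergence of the spectral radius of a random matrix through its
characteristic polynomial.
\emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem{BCN}
C.~Bordenave, S.~Coste, and R.~R. Nadakuditi.
Detection thresholds in very sparse matrix completion.
\emph{Found. Comput. Math.}, 23, 2023.

\bibitem{BLM}
C.~Bordenave, M.~Lelarge, and L.~Massouli\'e.
Nonbacktracking spectrum of random graphs: community detection and
nonregular Ramanujan graphs.
\emph{Ann. Probab.}, 46(1):1--71, 2018. arXiv:1501.06087.

\bibitem{BS}
D.~Brydges and T.~Spencer.
Self-avoiding walk in 5 or more dimensions.
\emph{Comm. Math. Phys.}, 97, 1985.

\bibitem{CGTV}
C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel.
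A new approach to strong convergence. arXiv:2405.16026, 2024.

\bibitem{Coste}
S.~Coste.
Sparse matrices: convergence of the characteristic polynomial seen from
infinity.
\emph{Electron. J. Probab.}, 28, 2023.

\bibitem{Decelle}
A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a.
Asymptotic analysis of the stochastic block model for modular networks and
its algorithmic applications.
\emph{Phys. Rev. E}, 84:066106, 2011.

\bibitem{DM}
D.~Dong and T.~McKenzie.
The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026.

\bibitem{EKY}
L.~Erd\H{o}s, A.~Knowles, and H.-T. Yau.
Averaging fluctuations in resolvents of random band matrices.
\emph{Ann. Henri Poincar\'e}, 14, 2013.

\bibitem{FSZ}
M.~Fernandez~V, L.~Stephan, and Y.~Zhu.
Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic
block model. arXiv:2604.20907, 2026.

\bibitem{Friedman}
J.~Friedman.
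A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{FK}
Z.~F\"uredi and J.~Koml\'os.
The eigenvalues of random symmetric matrices.
\emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem{GLM}
L.~Gulikers, M.~Lelarge, and L.~Massouli\'e.
Non-backtracking spectrum of degree-corrected stochastic block models.
arXiv:1609.02487, 2016.

\bibitem{Hashimoto}
K.~Hashimoto.
Zeta functions of finite graphs and representations of $p$-adic groups.
\emph{Adv. Stud. Pure Math.}, 15:211--280, 1989.

\bibitem{HM}
W.~Hide and M.~Magee.
Near optimal spectral gaps for hyperbolic surfaces.
\emph{Ann. of Math.}, 198, 2023.

\bibitem{HS}
S.~B. Hopkins and D.~Steurer.
Efficient Bayesian estimation from few samples: community detection and
related problems. In \emph{Proc. FOCS}, 2017.

\bibitem{Kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}.
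Springer, second edition, 1976.

\bibitem{Krzakala}
F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a, and
P.~Zhang.
Spectral redemption in clustering sparse networks.
\emph{Proc. Natl. Acad. Sci. USA}, 110(52):20935--20940, 2013.

\bibitem{Massoulie}
L.~Massouli\'e.
Community detection thresholds and the weak Ramanujan property.
In \emph{Proc. STOC}, 2014. arXiv:1311.3085.

\bibitem{McKenzie}
T.~McKenzie.
An Alon--Boppana bound for the non-backtracking operator.
arXiv:2609.17529, 2026.

\bibitem{MR}
S.~Mohanty and A.~Rajaraman.
Eigenvalue bounds for random matrices via zerofreeness.
arXiv:2509.25471, 2025.

\bibitem{MNS}
E.~Mossel, J.~Neeman, and A.~Sly.
A proof of the block model threshold conjecture.
\emph{Combinatorica}, 38, 2018. arXiv:1311.4115.

\bibitem{SM}
L.~Stephan and L.~Massouli\'e.
Non-backtracking spectra of weighted inhomogeneous random graphs.
arXiv:2004.07408, 2020.

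\bibitem{DRBM}
\emph{Strong convergence of the degree regular block model by the polynomial
method}. Preprint, arXiv:2612.17118, 2026.

\end{thebibliography}

\end{document}
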